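# The Limits of Extra-Newton: Tight Dimension-Free Lower Bounds for Unbiased Stochastic Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extra-Newton minimizes a convex function with $L$-Lipschitz Hessian over a set of diameter $D$ at the dimension-free rate $O(\sigma_gD/\sqrt T+\sigma_HD^2/T^{3/2}+LD^3/T^3)$. It uses unbiased gradients and Hessians with variances $\sigma_g^2$ and $\sigma_H^2$, the latter in operator norm. Later methods reduce the Hessian term to $\sigma_HD^2/T^2$, but the matching lower bounds use a biased oracle and do not exclude gains from averaging. We prove the lower bound $\Omega(\sigma_HD^2/T^2)$ for unbiased, bounded Hessian noise and all randomized algorithms, in dimension exponential in $T$. This determines the optimal dimension-free rate in the model of Extra-Newton. We also find the exact role of the dimension $d$ for convex quadratics on a ball. With $T\ge5$ exact gradients, $N$ unbiased Hessian samples of variance $\sigma_H^2$ and $d\ge(25T)^3$, the minimax error is $\Theta\big(\sigma_HD^2T^{-2}\sqrt{\min\{T,N,\log d\}/N}\big)$.

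## 1 Introduction

For first-order methods, unbiased noise is much less harmful than biased noise. A persistent error in the gradient limits the attainable accuracy, whereas unbiased noise averages out at the optimal rate $\sigma_g/\sqrt T$ [17, 21]. This paper asks whether the same distinction holds for the Hessian.

Antonakopoulos, Kavis and Cevher [3] introduced Extra-Newton for a model in which both oracles are unbiased. Its rate $O(\sigma_g/\sqrt T+\sigma_H/T^{3/2}+1/T^3)$ does not depend on the dimension. Agafonov et al. [2] improved the middle term to $\sigma_H/T^2$. Chen et al. [7] combined this exponent with the optimal deterministic term $1/T^{7/2}$ for exact gradients and uniformly bounded Hessian errors. Most recently, Agafonov et al. [1] obtained $O(\sigma_g/\sqrt T+\sigma_H/T^2+1/T^{7/2})$ on compact sets. None of these improvements uses unbiasedness of the Hessian.

The accompanying lower bounds do not respect it either. They obtain $\Omega(\sigma_H/T^2)$ from a hard first-order instance with an uninformative Hessian oracle, which in [2] returns a fixed multiple of the identity. This covers span-type methods [2, Theorem 4.2] and deterministic methods [7, Proposition 5.1]. Such an oracle is biased, so it is not admissible in the model of [3].

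There is good reason to expect unbiasedness to help. The mean of $T$ Hessian samples of a quadratic has error $\sigma_H/\sqrt T$ along every fixed direction, in every dimension. This suggests the rate $\sigma_H/T^{5/2}$. Hessian averaging [14, 19] and statistical preconditioning [13] do profit from this effect, but their analyses pay a factor $\log d$ for matrix concentration. That factor is needed to estimate a matrix in operator norm. An optimization method needs only one good point, however, and it can test any direction with a gradient call. For finite sums, Arjevani and Shamir [5] showed that Hessians give little benefit in high dimension. In their model each call reveals one summand, and the algorithms obey structural restrictions. We are therefore left with the following question.

> *Can any method turn unbiasedness of the Hessian into a dimension-free rate faster than $\sigma_H/T^2$?*

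**Our contributions.** The answer is no. Throughout, Hessian noise is measured in operator norm and algorithms may be randomized.

1. We prove an $\Omega(\sigma_HD^2/T^2)$ lower bound for $T$ gradient calls and $T$ unbiased Hessian calls, in dimension $O(T^22^T)$ (Theorem 3.1). The objective is quadratic, the gradients are exact, and the Hessian samples are bounded and positive semidefinite. With the upper bound of [1], this settles the dimension-free minimax rate in the model of [3] (Corollary 3.1).
2. For convex quadratics on a ball, with $T\ge5$ exact gradients and $d\ge(25T)^3$, we determine the minimax error up to universal constants for every Hessian budget $N$ (Theorem 3.2). The factor $\sqrt{\log d}$ is unavoidable for every algorithm until $\log d$ reaches $\min\{T,N\}$.
3. We show that Extra-Newton itself attains $\sigma_HD^2/T^{3/2}$ on an example with indefinite Hessian samples (Proposition 4.3). Reaching the exponent $2$ in its model therefore requires changing the method.

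The lower bounds combine three ingredients: *(i)* a Hessian oracle that reveals each eigenvector with probability proportional to its eigenvalue; *(ii)* a reduction from adaptive algorithms to block Krylov spaces, due to Chewi et al. [8] and developed for linear systems in [10, 22]; and *(iii)* Nemirovski's extremal spectral measure [20]. The new ingredient is the first. We show that, on the hard instance, two samples from this oracle are worth no more than one degree of a Krylov polynomial.

**Table 1.** The Hessian term with $O(T)$ calls of each kind and $D=1$.

| Source | Bound | Hessian oracle | Scope |
|---|---|---|---|
| Extra-Newton [3] | $O(\sigma_H/T^{3/2})$ | unbiased | every $d$ |
| [1, 2] | $O(\sigma_H/T^2)$ | may be biased | every $d$ |
| [2, 7] | $\Omega(\sigma_H/T^2)$ | biased | span-type or deterministic methods |
| Theorem 3.1 | $\Omega(\sigma_H/T^2)$ | unbiased, bounded | all methods, $d$ exponential in $T$ |
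| Theorem 3.2 | $\Theta(\sigma_H\sqrt{\min\{T,\log d\}}/T^{5/2})$ | unbiased | quadratics, exact gradients, $d\ge(25T)^3$ |

## 2 Problem setup

We consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in\mathcal X,\tag{Opt}$$
where $\mathcal X\subset\mathbb R^d$ is convex and compact with diameter $D>0$. The function $f:\mathbb R^d\to\mathbb R$ is convex and twice continuously differentiable, and
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le L\|x-x'\|\qquad\text{for all }x,x'\in\mathcal X.\tag{H-smooth}$$
We write $x^*$ for a solution and $\operatorname{gap}(x)=f(x)-f(x^*)$. Convex quadratics satisfy (H-smooth) for every $L\ge0$, and we denote their Hessian by $A$. The centered Euclidean ball of diameter $D$ is $\mathbb B$.

Vectors carry the Euclidean norm and matrices the operator norm. This is the convention of [1, 2], and the analysis in [3] needs nothing stronger. Logarithms are natural, and the constants in $O$, $\Omega$ and $\Theta$ are universal.

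**Oracle feedback structure.** Each call draws a new independent seed $\xi$ and returns a vector $g(x,\xi)$ or a symmetric matrix $H(x,\xi)$. As in [3],
$$
\begin{aligned}
\mathbb E\,g(x,\xi)&=\nabla f(x),&\quad \mathbb E\|g(x,\xi)-\nabla f(x)\|^2&\le\sigma_g^2,\\
\mathbb E\,H(x,\xi)&=\nabla^2f(x),&\quad \mathbb E\|H(x,\xi)-\nabla^2f(x)\|^2&\le\sigma_H^2.
\end{aligned}\tag{1}
$$
We assume $\sigma_H>0$, and we call the gradients *exact* if $\sigma_g=0$.

**Algorithms.** A *$(T,N)$-algorithm* is a measurable, possibly randomized procedure that makes at most $T$ gradient calls and $N$ Hessian calls and then returns $\hat x\in\mathcal X$. It makes the calls in any order, at adaptively chosen points of $\mathcal X$. It knows $\mathcal X$ and all problem parameters, receives each Hessian sample as a full matrix, and has unlimited memory and computation. The *minimax error* over a class of objectives and oracles is the infimum over algorithms of the worst-case value of $\mathbb E\operatorname{gap}(\hat x)$.

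## 3 Construction

An unbiased oracle cannot hide the same curvature in every sample. It can still leave a small random subspace untouched by all the samples that the algorithm draws. On that subspace, the algorithm has only first-order information. We build an objective for which this subspace remains hard.

Fix integers $T,k\ge1$ and a scale $\delta>0$, and set
$$n=T+k+1,\qquad M=96\,n\,4^k,\qquad d_0=(n+1)M.\tag{2}$$
Lemma C.1 provides nodes $\lambda_0,\dots,\lambda_n\in(0,\frac12]$ and positive weights $w_0,\dots,w_n$ with sum $1$ such that
$$\sum_{j=0}^nw_j\lambda_jQ(\lambda_j)^2\ge\frac1{2(2n+1)^2}\qquad\text{whenever }\deg Q\le n\text{ and }Q(0)=1.\tag{3}$$

Split the $d_0$ coordinates into groups $I_0,\dots,I_n$ of size $M$. Define a diagonal matrix $\Lambda$ and a vector $y^*$ by
$$\Lambda_{ii}=\lambda_j,\qquad y_i^*=\frac D2\sqrt{w_j/M}\qquad(i\in I_j).$$
For a Haar-distributed orthogonal matrix $U$, let
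$$f(x)=\tfrac12\langle A(x-x^*),x-x^*\rangle,\qquad A=\delta\,U\Lambda U^\top,\qquad x^*=Uy^*.\tag{4}$$
Since $\|x^*\|=D/2$, we have $\operatorname{gap}=f$ on $\mathbb B$. In dimension $d>d_0$, the objective and the oracle ignore the extra coordinates.

### 3.1 Bounded oracle

Let the seed consist of independent bits $\varepsilon_i\sim\mathrm{Bernoulli}(\Lambda_{ii})$, and set
$$H(x,\xi)=\delta\,U\operatorname{diag}(\varepsilon)\,U^\top.\tag{5}$$
This oracle is unbiased. Both $H$ and $A$ lie between $0$ and $\delta I$, so $\|H-A\|\le\delta$ always.

A column of $U$ in group $j$ is missed by all of $N$ samples with probability $(1-\lambda_j)^N$. For most groups this is exponentially small. But for even $N$, the function $(1-\lambda)^N$ is the square of a polynomial of degree $N/2$ that equals $1$ at zero. It can therefore be absorbed into $Q^2$ in (3), at the price of $N/2$ degrees. This leads to our first result.

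**Theorem 3.1.** *Let $T,N\ge1$ and $d\ge48(2T+N+4)^22^N$. For every $(T,N)$-algorithm on $\mathbb B$, there are a convex quadratic with exact gradients and an unbiased Hessian oracle such that, with probability at least $1-4^{-T-2}$,*
$$\operatorname{gap}(\hat x)\ge\frac{\sigma_HD^2}{64\,(2T+N+4)^2}.$$
*The samples are $\sigma_H$ times commuting orthogonal projections, and they always satisfy $\|H-A\|\le\sigma_H$.*

*Remark 3.1.* The proof allows queries and outputs anywhere in $\mathbb R^d$. It also allows each gradient call to return the exact function value.

The other two terms of the rate have standard lower bounds. Together with [1], we obtain the best possible dimension-free form of the guarantee in [3].

**Corollary 3.1.** *There is a universal constant $C$ such that the following holds for $T\ge2$ and $d\ge C\,3^T$. The minimax error of $(T,T)$-algorithms on $\mathbb B$, over all convex objectives and oracles satisfying (H-smooth) and (1), is*
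$$\Theta\left(\frac{\sigma_gD}{\sqrt T}+\frac{\sigma_HD^2}{T^2}+\frac{LD^3}{T^{7/2}}\right).$$

In infinite dimension, one objective serves for all horizons, at the cost of a logarithmic factor.

**Corollary 3.2.** *Let $\mathcal X$ be the centered ball of diameter $D$ in $\ell_2$. Suppose an algorithm produces $\hat x_2,\hat x_3,\dots$, where $\hat x_T$ uses at most $T$ calls of each kind. There are a convex quadratic with exact gradients and an entrywise unbiased Hessian oracle with $\|H-A\|\le\sigma_H$ such that, with probability at least $0.99$,*
$$\operatorname{gap}(\hat x_T)\ge\frac{c\,\sigma_HD^2}{T^2\log^2T}\qquad\text{for all }T\ge2,$$
*where $c>0$ is universal.*

### 3.2 Intermittent oracle

Oracle (5) needs dimension exponential in $N$, and its bound decays quickly when $N\gg T$. We remove both limitations by making most samples zero and rescaling the others. This device is familiar from lower bounds for stochastic gradients [4]. Add an independent bit $\chi\sim\mathrm{Bernoulli}(p)$ to the seed, where $p\in(0,1]$, and set
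$$H(x,\xi)=\frac{\chi\delta}{p}\,U\operatorname{diag}(\varepsilon)\,U^\top.\tag{6}$$
This oracle is unbiased and reduces to (5) for $p=1$. Its variance satisfies
$$\mathbb E\|H-A\|^2\le p(\delta/p)^2+(1-p)\delta^2/4\le2\delta^2/p.\tag{7}$$
A suitable choice of $p$ gives a bound that is sharp in $T$, $N$ and $d$ simultaneously.

**Theorem 3.2.** *Let $T\ge5$, $N\ge1$ and $d\ge(25T)^3$. The minimax error of $(T,N)$-algorithms on $\mathbb B$, over convex quadratics with exact gradients and Hessian oracles satisfying (1), is*
$$\Theta\left(\frac{\sigma_HD^2}{T^2}\sqrt{\frac{\min\{T,N,\log d\}}{N}}\right).$$
*The upper bound holds in every dimension and on every compact convex set of diameter $D$.*

*Remark 3.2.* Take $N=T$ and $\log d\asymp T^\theta$ with $0<\theta\le1$. The error is then of order $\sigma_HD^2/T^{(5-\theta)/2}$, so every exponent in $[2,5/2)$ occurs. In particular, no quadratic construction can prove Theorem 3.1 for $N=T$ in subexponential dimension.

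Both lower bounds follow from one template, whose proof has three steps.

1. We give the algorithm every column of $U$ that appears in a sample. This makes the Hessian calls redundant.
2. On the remaining coordinates, the output lies in a block Krylov space generated by $\Lambda y^*$ and $T+1$ Gaussian vectors (Lemma B.1).
3. Each eigenvalue retains a large multiplicity, so the Gaussian vectors help by at most a constant factor. We then apply (3).

**Proposition 3.1.** *Run a $(T,N)$-algorithm on the random objective (4), with exact gradients and Hessian oracle (6). Draw the $N$ Hessian seeds in advance, and let $K$ be the number of them with $\chi=1$. Then*
$$\mathbb P\left(\operatorname{gap}(\hat x)\ge\frac{\delta D^2}{64(2n+1)^2}\right)\ge(1-4^{-n})\,\mathbb P(K\le2k).$$

## 4 Comparison with Extra-Newton

We now give the matching upper bounds and locate Extra-Newton relative to them. Take weights $a_t,b_t>0$, and put $B_t=\sum_{s\le t}b_s$ and $\alpha_t=b_t/B_t$. With exact gradients and symmetric matrices $H_t$, the scheme of [3] starts at $X_1=\bar X_0\in\mathcal X$ and reads
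$$
\begin{aligned}
\tilde X_t&=(1-\alpha_t)\bar X_{t-1}+\alpha_tX_t,\\
X_{t+1/2}&\in\operatorname*{arg\,min}_{x\in\mathcal X}\ a_t\langle\nabla f(\tilde X_t),x\rangle+\frac{a_t\alpha_t}2\langle H_t(x-X_t),x-X_t\rangle+\frac{\|x-X_t\|^2}{2\gamma_t},\\
\bar X_t&=(1-\alpha_t)\bar X_{t-1}+\alpha_tX_{t+1/2},\\
X_{t+1}&=\Pi_{\mathcal X}\big(X_t-\gamma_ta_t\nabla f(\bar X_t)\big).
\end{aligned}\tag{EN}
$$
Here $\Pi_{\mathcal X}$ is the Euclidean projection. For parameters $\gamma,\beta_0>0$, the step-size is $\gamma_t=\gamma/S_{t-1}$, where
$$S_t=\Big(\beta_0+\sum_{s\le t}e_s^2\Big)^{1/2},\qquad e_t=a_t\|\nabla f(\bar X_t)-\nabla f(\tilde X_t)-H_t(\bar X_t-\tilde X_t)\|.$$
The residual printed in [3] has a factor $\frac12$ in front of $H_t$. We use the plain Taylor residual, and Proposition 4.3 holds under either convention.

When $\min\{N,\log d\}\le T$, it is optimal to average all the samples and run (EN) with this one matrix. The analysis follows [3, 16].

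**Proposition 4.1.** *Let $f$ be a convex quadratic and $\hat H$ a symmetric matrix. Run (EN) with $H_t=\hat H$, $a_t=b_t=t$ and $\gamma=D$. After $\tau$ iterations,*
$$\operatorname{gap}(\bar X_\tau)\le\frac{5D\sqrt{\beta_0}+12\|\hat H-A\|D^2}{\tau^2}.$$

In higher dimension, the sample mean need not be accurate in operator norm. We then use one sample as a preconditioner and each other sample for a single matrix-vector product. The method combines contracting proximal steps [11], sliding [18] and variance reduction [15].

**Proposition 4.2.** *For all integers $\tau,m\ge1$, there is a $(4\tau+1,\tau m)$-algorithm such that, for every convex quadratic with exact gradients and every Hessian oracle satisfying (1),*
$$\mathbb E\operatorname{gap}(\hat x)\le\frac{25\,\sigma_HD^2}{\tau^2\sqrt m}.$$

Extra-Newton itself takes $a_t=t^2$, $b_t=t^\ell$ with $\ell\ge2$, and a new sample $H_t$ at each iteration. The Hessian term in its analysis cannot be improved.

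**Proposition 4.3.** *Fix $\ell\ge2$ and $\gamma,\beta_0,\sigma_H,D>0$. For all sufficiently large $T$, there are a linear objective on $[0,D]$ with exact gradients and a Hessian oracle satisfying (1), with samples of both signs, on which Extra-Newton started at the solution has*
$$\mathbb E\operatorname{gap}(\bar X_T)\ge2^{-\ell-6}\,\sigma_HD^2/T^{3/2}.$$

## 5 Conclusion

Under the assumptions of Extra-Newton, the dimension-free Hessian term can be improved from $\sigma_H/T^{3/2}$ to $\sigma_H/T^2$ and no further. On quadratics with exact gradients and $d\ge(25T)^3$, unbiasedness gains a factor of order $\sqrt{T/\log d}$ while $\log d\le T$, and only a constant factor afterwards. The choice of norm matters here. Under a variance bound in Frobenius norm, averaging and Proposition 4.1 give $\sigma_H/T^{5/2}$ on quadratics in every dimension.

Theorem 3.1 uses bounded noise, but the lower bound in Theorem 3.2 uses rare large samples when $N\gg\min\{T,\log d\}$. We do not know whether the same rate is necessary in that regime for almost surely bounded noise.

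---

# Appendix

## A Preface

Appendices B and C prove the two known tools that we need, in the form in which we use them. Appendix D proves the template lower bound, and Appendix E derives the two main lower bounds from it. Appendix F proves the matching upper bounds. Appendix G treats the corollaries, and Appendix H gives the example for Extra-Newton.

## B Reduction to Block Krylov Spaces

The following lemma is a version of the simulation arguments in [8, 22]. It allows part of the rotation to be revealed in advance.

**Lemma B.1.** *Fix a symmetric $\Lambda\in\mathbb R^{d\times d}$ and a subspace $\mathcal W_0\subseteq\mathbb R^d$, and let $U$ be Haar orthogonal. A deterministic algorithm receives $U|_{\mathcal W_0}$, adaptively obtains $U\Lambda U^\top x_t$ for $t=1,\dots,T$, and outputs $x_{T+1}$. On an extension of the probability space, there are independent standard Gaussian vectors $z_1,\dots,z_{T+1}$ such that, almost surely,*
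$$U^\top x_{T+1}\in\sum_{i=0}^T\Lambda^i\big(\mathcal W_0+\operatorname{span}\{z_1,\dots,z_{T+1}\}\big).$$

*Proof.* Call a pair consisting of a $\sigma$-algebra $\mathcal G$ and a random subspace $\mathcal W$ *admissible* if:

- $\mathcal W$ and $U|_{\mathcal W}$ are $\mathcal G$-measurable; and
- given $\mathcal G$, the map $U|_{\mathcal W^\perp}$ is a uniformly random isometry onto $(U\mathcal W)^\perp$.

Conditioning a uniform isometry on the image or preimage of one unit vector leaves a uniform isometry between the orthogonal complements. Hence each of the following operations preserves admissibility:

- revealing $Uy$ for a $\mathcal G$-measurable $y$, and adding $y$ to $\mathcal W$;
- revealing $U^\top v$ for a $\mathcal G$-measurable $v$, and adding $U^\top v$ to $\mathcal W$;
- revealing a random variable independent of $(U,\mathcal G)$.

The pair $(\mathcal G_0,\mathcal W_0)$ with $\mathcal G_0=\sigma(U|_{\mathcal W_0})$ is admissible. Suppose that $(\mathcal G_{t-1},\mathcal W_{t-1})$ is admissible, and that the first $t-1$ answers and $z_1,\dots,z_{t-1}$ are $\mathcal G_{t-1}$-measurable. Then so is $x_t$. Draw a new independent standard Gaussian vector $\zeta$.

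If $\mathcal W_{t-1}=\mathbb R^d$, set $z_t=\zeta$ and $v=0$. Otherwise, choose a $\mathcal G_{t-1}$-measurable unit vector $v\perp U\mathcal W_{t-1}$ with $x_t\in U\mathcal W_{t-1}+\mathbb Rv$. Given $\mathcal G_{t-1}$, the vector $U^\top v$ is uniform on the unit sphere of $\mathcal W_{t-1}^\perp$. With $P$ the orthogonal projection onto $\mathcal W_{t-1}$, set
$$z_t=P\zeta+\|(I-P)\zeta\|\,U^\top v.$$
In both cases $z_t$ is standard Gaussian given $\mathcal G_{t-1}$, and almost surely
$$U^\top x_t\in\mathcal V_t:=\mathcal W_{t-1}+\mathbb R\,U^\top v=\mathcal W_{t-1}+\mathbb Rz_t.$$

Reveal $\zeta$ and $U^\top v$. This determines $y=\Lambda U^\top x_t$. Then reveal $Uy$, which is the answer to query $t$. We obtain an admissible pair $(\mathcal G_t,\mathcal W_t)$ with
$$\mathcal W_t=\mathcal V_t+\mathbb Ry\subseteq\mathcal V_t+\Lambda\mathcal V_t.$$
By induction, $\mathcal W_t\subseteq\sum_{i=0}^t\Lambda^i(\mathcal W_0+\operatorname{span}\{z_1,\dots,z_t\})$. The same construction for the output gives $U^\top x_{T+1}\in\mathcal W_T+\mathbb Rz_{T+1}$, which proves the claim. $\square$

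## C Technical Lemma for the Main Proofs

The extremal measure below goes back to Nemirovski [20].

**Lemma C.1.** *For every $n\ge1$, there are nodes $\lambda_0,\dots,\lambda_n\in(0,\frac12]$ and positive weights $w_0,\dots,w_n$ with sum $1$ that satisfy (3).*

*Proof.* Put $t_j=\cos\frac{j\pi}{2n+1}>0$ and $\lambda_j=t_j^2/2$. For $\deg Q\le n$, Lagrange interpolation gives
$$Q(0)=\sum_{j=0}^nc_jQ(\lambda_j),\qquad c_j=\prod_{i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}.$$
The nodes decrease strictly, so $c_j$ has sign $(-1)^{n-j}$.

The Chebyshev polynomial of degree $2n+1$ is odd, so it equals $tQ_0(t^2/2)$ for a polynomial $Q_0$ of degree $n$. We have $Q_0(0)=(-1)^n(2n+1)$ and $Q_0(\lambda_j)=(-1)^j/t_j$. Interpolating $Q_0$ yields $\sum_j|c_j|/t_j=2n+1$. Thus the weights $w_j=|c_j|/((2n+1)t_j)$ sum to $1$.

If $\deg Q\le n$ and $Q(0)=1$, the Cauchy–Schwarz inequality gives
$$1\le(2n+1)\sum_jw_jt_j|Q(\lambda_j)|\le(2n+1)\Big(2\sum_jw_j\lambda_jQ(\lambda_j)^2\Big)^{1/2}.\qquad\square$$

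## D Template Lower Bound (Proposition 3.1)

*Proof.* We allow queries and outputs anywhere in space, so we may discard the unused coordinates and take $d=d_0$. By conditioning on its internal randomness, we may assume that the algorithm is deterministic.

**Removing the Hessian calls.** Let $(\chi^{(s)},\varepsilon^{(s)})$, $s\le N$, be the seeds. They are independent of $U$. Define the sets of missed coordinates
$$J=\{i:\chi^{(s)}\varepsilon^{(s)}_i=0\text{ for all }s\le N\},\qquad J_j=J\cap I_j.$$
Condition on the seeds. With $\mathbf e_i$ the standard basis vectors, give the algorithm the restriction of $U$ to
$$\mathcal W_0=\operatorname{span}\{\mathbf e_i:i\notin J\}+\mathbb R\,\Lambda y^*.$$
Sample $s$ equals
$$\frac\delta p\sum_{i\notin J}\chi^{(s)}\varepsilon_i^{(s)}(U\mathbf e_i)(U\mathbf e_i)^\top,$$
so the algorithm can now compute every sample itself. It also knows $Ax^*=\delta U\Lambda y^*$ and the constant $\langle Ax^*,x^*\rangle$. One product $U\Lambda U^\top x$ therefore determines both $\nabla f(x)$ and $f(x)$. Hence Lemma B.1 applies, conditionally on the seeds.

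**The output on the missed coordinates.** Since $\Lambda$ is diagonal, all powers of $\Lambda$ map the vectors $\mathbf e_i$, $i\notin J$, to vectors that vanish on $J$. On $J_j$, the matrix $\Lambda$ acts as the scalar $\lambda_j$. Put
$$\mathcal Z_j=\operatorname{span}\{(z_1)_{J_j},\dots,(z_{T+1})_{J_j}\}\subseteq\mathbb R^{J_j}.$$
By Lemma B.1, there is a random polynomial $P$ of degree at most $T$, the same for all $j$, such that
$$(U^\top\hat x)_{J_j}\in\lambda_jP(\lambda_j)\,y^*_{J_j}+\mathcal Z_j.$$
Let $q(\lambda)=1-\lambda P(\lambda)$. Dropping the nonnegative contribution of the coordinates outside $J$, we get
$$\operatorname{gap}(\hat x)\ge\frac\delta2\sum_{j=0}^n\lambda_j\,q(\lambda_j)^2\operatorname{dist}\big(y^*_{J_j},\mathcal Z_j\big)^2.\tag{8}$$

**Many coordinates are missed.** Now condition only on the bits $\chi^{(s)}$, and suppose that $K\le2k$. Then $|J_j|$ is binomial with mean
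$$\mu_j=M(1-\lambda_j)^K\ge M(1-\lambda_j)^{2k}\ge M4^{-k}=96n.$$
The Chernoff bound gives $\mathbb P(|J_j|<\mu_j/2)\le e^{-\mu_j/8}\le e^{-12n}$. Except with probability $(n+1)e^{-12n}$, we therefore have
$$|J_j|\ge\tfrac12M(1-\lambda_j)^{2k}\ge48n\qquad\text{for all }j.\tag{9}$$

**The Gaussian directions help little.** Fix seeds that satisfy (9). Then $\mathcal Z_j$ is a uniformly random subspace of $\mathbb R^{J_j}$ of dimension $r=T+1\le n$. Let $\beta_j$ be the squared norm of the projection of $y^*_{J_j}/\|y^*_{J_j}\|$ onto $\mathcal Z_j$. Its law is $\mathrm{Beta}\big(\frac r2,\frac{|J_j|-r}2\big)$, so
$$\mathbb E\beta_j^n=\prod_{i=0}^{n-1}\frac{r+2i}{|J_j|+2i}\le\Big(\frac{3n}{48n}\Big)^n=16^{-n}.$$
By Markov's inequality, $\mathbb P(\beta_j>\frac12)\le8^{-n}$. Except with probability $(n+1)8^{-n}$, we thus have for all $j$
$$\operatorname{dist}\big(y^*_{J_j},\mathcal Z_j\big)^2\ge\frac12\|y^*_{J_j}\|^2=\frac{D^2w_j|J_j|}{8M}\ge\frac{D^2}{16}\,w_j(1-\lambda_j)^{2k}.\tag{10}$$

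**Combining the estimates.** The polynomial $Q(\lambda)=(1-\lambda)^kq(\lambda)$ has degree at most $k+T+1=n$, and $Q(0)=1$. Inequality (3) holds for all such polynomials at once, so the randomness of $q$ causes no difficulty. From (8), (10) and (3),
$$\operatorname{gap}(\hat x)\ge\frac{\delta D^2}{32}\sum_jw_j\lambda_jQ(\lambda_j)^2\ge\frac{\delta D^2}{64(2n+1)^2}.$$
Given $K\le2k$, the total failure probability is at most $2(n+1)8^{-n}$. This is at most $4^{-n}$ because $n\ge3$. $\square$

## E Lower Bounds for Unbiased Hessians (Theorems 3.1 and 3.2)

*Proof of Theorem 3.1.* Take $p=1$, $\delta=\sigma_H$ and $k=\lceil N/2\rceil$. The oracle is then (5), which has the stated properties. We have $K=N\le2k$, $n\ge T+2$ and $2n+1\le2T+N+4$. The instance fits in $\mathbb R^d$ because
$$d_0=96n(n+1)4^k\le24(2n+1)^24^k\le48(2T+N+4)^22^N.$$
Proposition 3.1 gives the claimed bound with probability at least $1-4^{-T-2}$ when $U$ is random. By averaging, the same holds for some fixed $U$. $\square$

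*Proof of the lower bound in Theorem 3.2.* Write $h=\min\{T,N,\log d\}$, and choose
$$k=\min\big\{T,\ N,\ \lfloor\tfrac16\log_2d\rfloor\big\},\qquad p=\frac kN,\qquad\delta=\sigma_H\sqrt{p/2}.$$
By (7), the oracle satisfies (1). Since $d\ge2^{18}$, we have $\lfloor\frac16\log_2d\rfloor\ge\frac18\log_2d\ge\frac16\log d$. Hence $k\ge\max\{1,h/6\}$.

Moreover, $2n+1\le4T+3\le5T$ and $4^k\le d^{1/3}$. The instance fits in $\mathbb R^d$ because
$$d_0\le24(2n+1)^24^k\le600\,T^2d^{1/3}\le d.$$
Finally, $\mathbb EK=k$, so $\mathbb P(K\le2k)\ge\frac12$. Proposition 3.1 yields
$$\mathbb E\operatorname{gap}(\hat x)\ge\frac{63}{128}\cdot\frac{\sigma_HD^2}{1600\,T^2}\sqrt{\frac h{12N}}$$
on average over $U$, and hence for some fixed $U$. $\square$

## F Matching Upper Bounds (Propositions 4.1 and 4.2, Theorem 3.2)

In this appendix all Hessian calls are made at one fixed point of $\mathcal X$. The samples are therefore independent and identically distributed, with mean $A$.

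*Proof of Proposition 4.1.* Put
$$\Delta=\|\hat H-A\|,\qquad r_t=\|X_{t+1/2}-X_t\|,\qquad\rho_t=\|X_{t+1/2}-X_{t+1}\|,$$
$$u_t=a_t\nabla f(\bar X_t),\qquad v_t=a_t\big(\nabla f(\tilde X_t)+\hat H(\bar X_t-\tilde X_t)\big).$$
We have $\bar X_t-\tilde X_t=\alpha_t(X_{t+1/2}-X_t)$ and $a_t\alpha_t\le2$. Since $f$ is quadratic,
$$e_t=\|u_t-v_t\|\le2\Delta r_t.\tag{11}$$

The identity $a_t(X_{t+1/2}-x^*)=a_t(\bar X_t-x^*)+B_{t-1}(\bar X_t-\bar X_{t-1})$ and convexity give
$$\langle u_t,X_{t+1/2}-x^*\rangle\ge B_t\operatorname{gap}(\bar X_t)-B_{t-1}\operatorname{gap}(\bar X_{t-1}).$$
Summing yields the online-to-batch conversion of [9]:
$$B_\tau\operatorname{gap}(\bar X_\tau)\le\mathrm R_\tau:=\sum_{t=1}^\tau\langle u_t,X_{t+1/2}-x^*\rangle.$$

First-order optimality conditions hold for both updates, even if the first subproblem is nonconvex. They give
$$
\begin{aligned}
2\gamma_t\langle v_t,X_{t+1/2}-X_{t+1}\rangle&\le\|X_t-X_{t+1}\|^2-\rho_t^2-r_t^2,\\
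2\gamma_t\langle u_t,X_{t+1}-x^*\rangle&\le\|X_t-x^*\|^2-\|X_{t+1}-x^*\|^2-\|X_t-X_{t+1}\|^2.
\end{aligned}
$$
Adding them and using $\langle u_t-v_t,X_{t+1/2}-X_{t+1}\rangle\le e_t\rho_t$, we get
$$\langle u_t,X_{t+1/2}-x^*\rangle\le e_t\rho_t+\frac{S_{t-1}}{2D}\Big(\|X_t-x^*\|^2-\|X_{t+1}-x^*\|^2-r_t^2-\rho_t^2\Big).$$
Since $S_t$ is nondecreasing, the terms involving $x^*$ on the right sum to at most $DS_\tau/2$. Replacing $S_{t-1}$ by $S_t$ in front of $r_t^2+\rho_t^2\le2D^2$ costs at most $DS_\tau$ in total. Also,
$$e_t\rho_t-\frac{S_t\rho_t^2}{2D}\le\frac{De_t^2}{2S_t}\le D(S_t-S_{t-1}).$$
Therefore
$$\mathrm R_\tau\le\frac52DS_\tau-\frac1{2D}\sum_{t=1}^\tau S_tr_t^2.$$

If $\Delta=0$, then $S_\tau=S_0$ and $\mathrm R_\tau\le\frac52DS_0$. Otherwise, (11) and $S_t^3-S_{t-1}^3\le\frac32S_te_t^2$ give $S_tr_t^2\ge(S_t^3-S_{t-1}^3)/(6\Delta^2)$. With $s=S_\tau-S_0\ge0$, we have $S_\tau^3-S_0^3\ge s^3$, and so
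$$\mathrm R_\tau\le\frac52DS_0+\frac52Ds-\frac{s^3}{12D\Delta^2}\le\frac52DS_0+6\Delta D^2.$$
The last step maximizes over $s$, with maximum at $s=\sqrt{10}\,D\Delta$. Dividing by $B_\tau\ge\tau^2/2$ completes the proof. $\square$

*Proof of Proposition 4.2.* Draw one sample $H_0$, and put $\eta=\sigma_H\sqrt m$ and $\nu=\sigma_H/\sqrt m$. We compute two candidates and return the better one.

**First candidate.** Let $B_0=0$, and define $a_t>0$ by $a_t^2=B_t=B_{t-1}+a_t$. Then $a_1=1$ and $a_t\ge a_{t-1}+\frac12$, so $B_t\ge t^2/4$. Put $\alpha_t=a_t/B_t$ and start at any $\bar X_0=Y_0\in\mathcal X$. Stage $t=1,\dots,\tau$ works with
$$\phi_t(z)=B_t\,f\big((1-\alpha_t)\bar X_{t-1}+\alpha_tz\big),$$
whose Hessian is $B_t\alpha_t^2A=A$.

Let $Z_0$ be the last inner iterate of the previous stage, with $Z_0=Y_0$ in the first stage. For $i=1,\dots,m$, set
$$G_i=\begin{cases}\nabla\phi_t(Z_0),&i=1,\\ \nabla\phi_t(Y_{t-1})+H_i(Z_{i-1}-Y_{t-1}),&i\ge2,\end{cases}$$
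where each $H_i$ is a new sample, and
$$Z_i\in\operatorname*{arg\,min}_{z\in\mathcal X}\ \langle G_i,z\rangle+\frac12\langle(H_0+2\eta I)(z-Z_{i-1}),z-Z_{i-1}\rangle+\frac\nu2\|z-Y_{t-1}\|^2.$$
End the stage with $Y_t=\frac1m\sum_{i=1}^mZ_i$ and $\bar X_t=(1-\alpha_t)\bar X_{t-1}+\alpha_tY_t$. The candidate is $\bar X_\tau$. It costs $2\tau$ gradient calls and $1+\tau(m-1)\le\tau m$ Hessian calls.

Condition on $H_0$, and suppose that $\|H_0-A\|\le\eta$. Then $W=H_0-A+2\eta I$ satisfies $\eta I\preceq W\preceq3\eta I$. Write $\|x\|_W^2=\langle Wx,x\rangle$ and $\zeta_i=G_i-\nabla\phi_t(Z_{i-1})$. Up to a constant, the function minimized by $Z_i$ is
$$\phi_t(z)+\langle\zeta_i,z\rangle+\tfrac12\|z-Z_{i-1}\|_W^2+\tfrac\nu2\|z-Y_{t-1}\|^2.$$
Its Hessian dominates $W+\nu I$, so its value at $x^*$ exceeds its value at $Z_i$ by at least $\frac12\|Z_i-x^*\|_{W+\nu I}^2$. We also have
$$\langle\zeta_i,Z_{i-1}-Z_i\rangle-\tfrac12\|Z_i-Z_{i-1}\|_W^2\le\frac{\|\zeta_i\|^2}{2\eta}.$$
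Together these give
$$
\begin{aligned}
\phi_t(Z_i)-\phi_t(x^*)\le{}&\langle\zeta_i,x^*-Z_{i-1}\rangle+\frac{\|\zeta_i\|^2}{2\eta}-\frac\nu2\|Z_i-Y_{t-1}\|^2\\
&+\frac12\big(\|Z_{i-1}-x^*\|_W^2-\|Z_i-x^*\|_W^2\big)+\frac\nu2\big(\|Y_{t-1}-x^*\|^2-\|Z_i-x^*\|^2\big).
\end{aligned}
$$

Here $\zeta_1=0$. For $i\ge2$, the vector $\zeta_i=(H_i-A)(Z_{i-1}-Y_{t-1})$ has conditional mean zero. Since $\sigma_H^2/\eta=\nu$, the conditional mean of $\|\zeta_i\|^2/(2\eta)$ is at most $\frac\nu2\|Z_{i-1}-Y_{t-1}\|^2$. The first line on the right therefore has nonpositive expectation after summing over $i$. Averaging over $i$ and applying Jensen's inequality, we obtain
$$\mathbb E[\phi_t(Y_t)-\phi_t(x^*)]\le\mathbb E\left[\frac{\|Z_0-x^*\|_W^2-\|Z_m-x^*\|_W^2}{2m}+\frac\nu2\big(\|Y_{t-1}-x^*\|^2-\|Y_t-x^*\|^2\big)\right].$$
By convexity, $\phi_t(Y_t)-\phi_t(x^*)\ge B_t\operatorname{gap}(\bar X_t)-B_{t-1}\operatorname{gap}(\bar X_{t-1})$. Both sides telescope over the stages, so
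$$\mathbb E[\operatorname{gap}(\bar X_\tau)\mid H_0]\le\frac{D^2}{B_\tau}\Big(\frac{3\eta}{2m}+\frac\nu2\Big)\le\frac{8\nu D^2}{\tau^2}\qquad\text{if }\|H_0-A\|\le\eta.$$

**Second candidate.** Run $\tau$ iterations of the method in Proposition 4.1 with $\hat H=H_0$ and $\sqrt{\beta_0}=\nu D$, and call the result $x'$. This costs $2\tau$ gradient calls. For $\Delta=\|H_0-A\|$ we have $\mathbb E[\Delta\mathbf 1\{\Delta>\eta\}]\le\sigma_H^2/\eta=\nu$. Hence
$$\mathbb E\big[\operatorname{gap}(x')\,\mathbf 1\{\Delta>\eta\}\big]\le\frac{17\nu D^2}{\tau^2}.$$

**Selection.** A quadratic satisfies $f(x)-f(x')=\langle\nabla f(\frac{x+x'}2),x-x'\rangle$. One more gradient call therefore identifies the better candidate. Its expected gap is at most $25\nu D^2/\tau^2$. $\square$

*Proof of the upper bound in Theorem 3.2.* Suppose first that $\min\{T,N,\log d\}=T$. Apply Proposition 4.2 with $\tau=\lfloor(T-1)/4\rfloor\ge T/8$ and $m=\lfloor N/T\rfloor\ge N/(2T)$. The error is $O(\sigma_HD^2T^{-2}\sqrt{T/N})$.

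Otherwise, let $\hat H$ be the mean of $N$ samples. We use the following bound [23, Theorem 4.1.1]: for fixed symmetric $d\times d$ matrices $E_i$ and independent uniform signs $s_i$,
$$\mathbb E\Big\|\sum_is_iE_i\Big\|\le\Big(2\log(2d)\,\Big\|\sum_iE_i^2\Big\|\Big)^{1/2}.$$
Symmetrization, this bound and Jensen's inequality give $\mathbb E\|\hat H-A\|\le2\sigma_H\sqrt{2\log(2d)/N}$. The triangle inequality also gives $\mathbb E\|\hat H-A\|\le\sigma_H$. Apply Proposition 4.1 with $\tau=\lfloor T/2\rfloor$ and $\sqrt{\beta_0}=\sigma_HD/\sqrt N$. For $d\ge2$, the error is $O(\sigma_HD^2T^{-2}\sqrt{\min\{N,\log d\}/N})$. For $d=1$, two exact gradients determine the solution. $\square$

## G Consequences of the Dimension-Free Bound (Corollaries 3.1 and 3.2)

*Proof of Corollary 3.1.*

**Upper bound.** We use [1, Theorem 5.1], which states the following. Assume (H-smooth), unbiased gradients of variance at most $\sigma_1^2$, and positive semidefinite, possibly biased Hessian estimates with mean squared error at most $\sigma_2^2$. For any $L'>0$ with $L'\ge L$, their method attains the expected gap
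$$O\big(\sigma_1D/\sqrt\tau+\sigma_2D^2/\tau^2+L'D^3/\tau^{7/2}\big)$$
after $\tau$ iterations. Each iteration makes two gradient calls and one Hessian call.

Replace every sample $H$ by its positive part $H_+$. Since $\nabla^2f\succeq0$, we have $\|H_+-H\|\le\|H-\nabla^2f\|$, so we may take $\sigma_2=2\sigma_H$. Now set $\tau=\lfloor T/2\rfloor$ and let $L'\downarrow L$.

**Lower bound.** It suffices to bound each term separately, and Theorem 3.1 gives the Hessian term. The other two terms are known [6, 12, 21]. We include short proofs that cover randomized algorithms without logarithmic losses.

*Gradient term.* Let $\sigma_g>0$ and $\theta=\sigma_g/(2\sqrt T)$. Take $f_\pm(x)=\pm\theta\langle\mathbf e_1,x\rangle$, $H=0$ and $g=\nabla f_\pm+\sigma_g\xi\mathbf e_1$ with $\xi\sim\mathcal N(0,1)$. The two laws of the $T$ gradients have Kullback–Leibler divergence $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. For one of the two signs, we therefore have $f_\pm(\hat x)\ge0$ with probability at least $\frac14$. This gives $\mathbb E\operatorname{gap}(\hat x)\ge\theta D/8$.

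*Smoothness term.* We use a cubic chain as in [6], with flat regions and a random rotation as in [24]. Put $n=2T+1$, $R=D/2$, $a=R/\sqrt n$ and $\theta=a/(4n)$, and assume $d\ge33n^5$. Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors. Define $y_0(x)=a$, $y_i(x)=\langle u_i,x\rangle$ and
$$f(x)=\frac L{48}\sum_{i=1}^n\big(y_{i-1}(x)-y_i(x)-2\theta\big)_+^3.$$
This function is convex and nonnegative, and it vanishes at $a\sum_iu_i\in\mathbb B$. With $u_0=0$, we have $\|u_{i-1}-u_i\|\le\sqrt2$ and $\sum_i(u_{i-1}-u_i)(u_{i-1}-u_i)^\top\preceq4I$. Its Hessian is therefore Lipschitz with constant at most $\frac L8\cdot\sqrt2\cdot4\le L$. Both oracles are exact.

Fix the algorithm's randomness. Denote its queries by $x_1,\dots,x_{2T}$ and its output by $x_n$. Consider a modified run in which call $t$ is answered using only the first $t$ summands of $f$. In this run, $x_t$ is a function of $u_1,\dots,u_{t-1}$. Hence $\mathbb E\,y_i(x_t)^2\le R^2/(d-n)$ for $i\ge t$. By Markov's inequality and a union bound, the event
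$$|y_i(x_t)|\le\theta\qquad\text{for all }1\le t\le i\le n$$
fails with probability at most $16n^5/(d-n)\le\frac12$.

On this event, the summands with index $i>t$ vanish at $x_t$, together with their first two derivatives. The modified run thus coincides with the true run. At the output, the $n$ arguments of the cubes sum to $a-y_n(x_n)-2n\theta\ge a/4$. Jensen's inequality gives
$$f(x_n)\ge\frac{Ln}{48}\Big(\frac a{4n}\Big)^3=\frac{LR^3}{3072\,n^{7/2}}.$$
The two dimension requirements, $48(3T+4)^22^T$ and $33(2T+1)^5$, are both at most $C\,3^T$ for a universal $C$. $\square$

*Proof of Corollary 3.2.* For each $s\ge1$, take an independent copy of the random instance in the proof of Theorem 3.1. Use budgets $2^s$ for both kinds of calls and diameter $D_s=D/(\sqrt2\,s)$. Place these instances on orthogonal coordinate blocks of $\ell_2$. Let $f$ be the sum of their objectives, and let $H$ be the direct sum of their independent oracles.

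Since $\sum_sD_s^2\le D^2$, the minimizer lies in $\mathcal X$. The oracle is entrywise unbiased and satisfies $\|H-A\|\le\sigma_H$.

Given $T\ge2$, let $s=\lceil\log_2T\rceil$. Condition on the rotations and seeds of all other blocks. The algorithm then becomes a $(2^s,2^s)$-algorithm for block $s$, with unrestricted queries as in Remark 3.1. Every block contributes a nonnegative amount to the gap. Thus, except with probability $4^{-T-2}$,
$$\operatorname{gap}(\hat x_T)\ge\frac{\sigma_HD^2}{128\,s^2(3\cdot2^s+4)^2}\ge\frac{c\,\sigma_HD^2}{T^2\log^2T}.$$
The failure probabilities sum to at most $1/192$ over $T\ge2$. Averaging over the rotations gives a fixed objective and oracle with the stated property. $\square$

## H Tightness of the Exponent 3/2 for Extra-Newton (Proposition 4.3)

*Proof.* Let $f(x)=Gx$ on $[0,D]$, where $G=\sigma_HD/(4\sqrt T)$. Let $H$ equal $\sigma_H\sqrt T$ or $-\sigma_H\sqrt T$ with probability $1/(2T)$ each, and $0$ otherwise. This oracle satisfies (1). Since $X_1=0$ and $G>0$, we have $X_t=0$ for all $t$.

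Consider the event that the first nonzero sample is negative and occurs at a time $t\in(T/2,T]$. Its probability is at least
$$\frac T2\cdot\frac1{2T}\Big(1-\frac1T\Big)^{T-1}\ge\frac1{4e}\ge\frac1{16}.$$
On this event all earlier residuals vanish, so $\gamma_t=\gamma/\sqrt{\beta_0}$. We also have $\alpha_t\ge1/T$ and $a_t\ge T^2/4$. The extrapolation step at time $t$ therefore minimizes $a_t(Gx-\kappa x^2)$, where, for large $T$,
$$\kappa\ge\frac{\sigma_H}{2\sqrt T}-\frac{2\sqrt{\beta_0}}{\gamma T^2}>\frac GD.$$
This function is concave, zero at $0$ and negative at $D$, so $X_{t+1/2}=D$. All iterates are nonnegative, hence
$$\bar X_T\ge\frac{b_tD}{B_T}\ge\frac{2^{-\ell}D}T.$$
Multiplying by $G$ and by the probability of the event proves the claim. $\square$
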